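\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\one}{\mathbf 1}
\newcommand{\iqr}{\operatorname{iqr}}
\newcommand{\avar}{{\rm AV@R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\LARGE\bf Robustness and scenario complexity of\\ law-invariant risk measures}
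\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many scenarios must be kept if the risk of every portfolio of $d$ assets is to be preserved? We answer this question for each law-invariant coherent risk measure $\rho$ and for the worst market with $n$ equally likely scenarios, where the error for a P\&L $Y$ is measured relative to $\rho(-|Y|)$. The answer is an explicit expression in the capital that $\rho$ charges for unit losses of given probability. At fixed accuracy, our upper and lower bounds agree up to a constant and a change of $d$ by a power of $\log n$. The upper bound is attained by stratified sampling with strata that do not depend on $\rho$, and the same bounds hold for every symmetric norm on $\R^n$. We also give a quantitative meaning to the index of qualitative robustness of Kr\"atschmer, Schied, and Z\"ahle. For a law-invariant convex risk measure with index $\beta>0$, and for portfolios in the unit ball of $L^q$ with $1/\beta<q<\infty$, the worst-case number of scenarios has upper growth exponent exactly $\max\{1,1/(2\beta)\}$ in $d$.
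\end{abstract}

\section{Introduction}

Let $X$ be the vector of the P\&Ls of $d$ assets, and let $\rho$ be a law-invariant risk measure. In computations, the law of $X$ is replaced by a finite list of weighted scenarios. The same list then serves for every portfolio $\ip wX$, including those found by optimizing against the list. It must therefore be accurate for all $w$ at once. This article determines how long such a list has to be.

For a single position, the effect of substituting one law for another is the subject of qualitative robustness. Cont et al.\ \cite{Cont} pointed out the conflict between coherence and robustness in Hampel's sense. Kr\"atschmer, Schied, and Z\"ahle \cite{KSZ} replied that robustness comes in degrees, and they assigned to each law-invariant convex risk measure an index $\iqr(\rho)\in[0,1]$. Their results are topological and concern one position at a time. They leave open what a low degree of robustness costs. We will see that the cost can be counted in scenarios and that it grows with the number of assets.

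Suppose that $\rho$ is coherent, and let $\ph(t)$ be the risk of a unit loss that occurs with probability $t$. The index $\iqr(\rho)$ is the lower order of decay of $\ph$ at zero. We introduce the finer quantity
\begin{equation}\label{Qintro}
Q(D,n)=n\wedge\Big(D\cdot\max\Big\{\frac{\ph(t)^2/t}{\ph(s)^2/s}\,:\ \frac1n\le t\le s\le1,\ \ph(s)^2\le D\,\ph(t)^2\Big\}\Big).
\end{equation}
Our main result states that every market with $n$ equally likely scenarios can be reduced to $Q(Cd\eps^{-2}\log^{13}n,\,n)$ reweighted scenarios in such a way that the risk of each portfolio $Y$ changes by at most $\eps\rho(-|Y|)$. Conversely, if $\eps\le1/4$ and $cd\ge\log^2n$, some market requires $\frac1{16}Q(cd/\log^2n,\,n)$ of its scenarios. The constants $c$ and $C$ are universal. There is no assumption on the dependence of the assets, on the size of their moments, or on the regularity of $\ph$. Moreover, the reduction can be carried out without knowing $\rho$: one stratification of the market serves all risk measures.

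For standard risk measures, \eqref{Qintro} exhibits a threshold at $\iqr(\rho)=1/2$. Above it, nearly linearly many scenarios suffice. Below it, about $d^{1/(2\iqr(\rho))}$ are needed. If the error is instead normalized by an $L^q$-norm with $1/\iqr(\rho)<q<\infty$, we show that $\max\{1,1/(2\iqr(\rho))\}$ is the exact upper growth exponent for every law-invariant convex risk measure with positive index.

Let us compare this with earlier work. Classical scenario reduction approximates the joint law in a transport metric \cite{DGR,RSKW}, which in general takes exponentially many points in $d$. Fairbrother et al.\ \cite{FTW} adapt the choice of scenarios to tail risk measures. For independent sampling there are error bounds for risk measures \cite{BE,BT}, and uniform bounds for the moments and laws of all one-dimensional marginals \cite{GR,Ver,BM}. These depend on moment or boundedness assumptions.

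The closest results come from the geometry of Banach spaces and from algorithmic linear algebra. A $d$-dimensional subspace of $L^p$ can be discretized with $d^{\max\{1,p/2\}}$ points up to logarithmic factors \cite{BLM,Tal,CP}. Extensions to Orlicz norms and to sums of losses are given in \cite{Song,MMWY,JLLS}. They use that the quantity to be preserved is defined through a sum over the scenarios, which is not the case for a general risk measure. For arbitrary symmetric norms, Song et al.\ \cite{Song} obtain sketches whose approximation guarantee deteriorates at least like $\sqrt d$. Our result gives the factor $1+\eps$ for every symmetric norm, together with a lower bound for that same norm. We know of no earlier result of this kind. For $L^p$ itself, the classical bounds have better logarithmic factors and do not involve $n$. Without its last constraint, the maximum in \eqref{Qintro} is closely related to the squared modulus of concentration by which B{\l}asiok et al.\ \cite{BBCKY} describe the memory needed to estimate the norm of one streamed vector.

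The main new tool is an inequality that compares the stop-loss transforms of all portfolios before and after sampling, at all scales simultaneously (Theorem~\ref{stoploss}). It rests on an entropy bound for the vectors of a subspace whose \emph{truncated} second moment is small (Lemma~\ref{cover}). The strata are obtained from a reweighting lemma of Cohen et al.\ \cite{CLMMPS}. The strategy of setting aside exceptional coordinates and counting patterns on the others is familiar from code sparsification \cite{KPS}.

Section~\ref{main} contains the statements of our results and examples. In Section~\ref{general} we prove the stop-loss inequality and its consequence for distorted expectations; neither refers to a risk measure. Section~\ref{proofs} completes the proofs, and the appendix supplies two auxiliary lemmas.

\section{Statement of main results}\label{main}

\subsection{Setup}

Let $\rho$ be a law-invariant convex risk measure on $L^\infty$ over an atomless probability space. Thus $\rho$ is convex and decreasing, and $\rho(Y+m)=\rho(Y)-m$ for $m\in\R$. We assume $\rho(0)=0$. The risk measure is coherent if it is also positively homogeneous. A concave distortion is a concave nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines
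\begin{equation}\label{rhog}
\rho_g(Y)=\int_0^\infty g(\bP[-Y>v])\,dv-\int_0^\infty\tilde g(\bP[Y>v])\,dv,\qquad\tilde g(t):=1-g(1-t).
\end{equation}
Kusuoka's representation states that
\begin{equation}\label{kusuoka}
\rho(Y)=\sup_{g\in\mathcal G}\big(\rho_g(Y)-a(g)\big)
\end{equation}
for a set $\mathcal G$ of concave distortions and a penalty $a\ge0$, where $a=0$ if $\rho$ is coherent. Taking a conditional expectation of $Y$ does not increase its risk, and in particular $\rho(Y)\ge\bE[-Y]$. See \cite{Kus,JST} and \cite[Section 4.5]{FS}.

We write $\bar\rho$ for the lower semicontinuous extension of $\rho$ to $L^1$ \cite{FSv}, and $\cR_\rho$ for $\bar\rho$ regarded as a function of the law. Two results of \cite{KSZ} will be used. First, the index of qualitative robustness satisfies
\begin{equation}\label{iqr}
1/\iqr(\rho)=\inf\{p\ge1:\bar\rho\text{ is finite on }L^p\}.
\end{equation}
Second, by \cite[Theorem 2.10]{KSZ}, the following are equivalent for $1\le p<\infty$: $\bar\rho$ is finite on $L^p$; $\cR_\rho$ is finite and continuous for the Wasserstein metric $W_p$; $\rho$ is $\|\cdot\|_p$-continuous at $0$ on $L^\infty$.

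For coherent $\rho$ we put
$$
\|Y\|_\rho:=\bar\rho(-|Y|),\qquad\ph_\rho(t):=\rho(-\one_A)=\sup_{g\in\mathcal G}g(t)\quad\text{where }\bP[A]=t.
$$
Then $|\rho(Y)-\rho(Y')|\le\|Y-Y'\|_\rho$. By a \emph{profile} we mean a nondecreasing function $\ph$ on $[0,1]$ such that $\ph(0)=0$, $\ph(1)=1$, and $\ph(t)/t$ is nonincreasing. A profile is continuous on $(0,1]$ and satisfies $\ph(t)\ge t$. Clearly $\ph_\rho$ is a profile.

\begin{remark}\label{iqrremark}
For coherent $\rho$ we have $\iqr(\rho)=\liminf_{t\downarrow0}\log\ph_\rho(t)/\log t$. Indeed, finiteness on $L^p$ gives $\|\cdot\|_\rho\le{\rm const}\,\|\cdot\|_p$, hence $\ph_\rho(t)=O(t^{1/p})$. Conversely, the latter bound yields $\|Y\|_\rho\le\int_0^\infty\ph_\rho(\bP[|Y|>v])\,dv\le{\rm const}\,\|Y\|_r$ for all $r>p$.\hfill$\diamondsuit$
\end{remark}

A \emph{market} is a random vector $X$ in $\R^d$, and its \emph{portfolios} are the variables $Y=\ip wX$, $w\in\R^d$. A \emph{reduction} of the market is a probability measure $\nu$ on finitely many points of the support of $X$. The number of these points is its \emph{size}. We write $\rho_\nu(Y)$ for the value of $\cR_\rho$ at the law of $\ip w\cdot$ under $\nu$.

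A market has \emph{$n$ equally likely scenarios} if its law is $\frac1n\sum_{i=1}^n\delta_{x_i}$. Its portfolios then form a subspace $V\subset\R^n$ of dimension at most $d$, and every such subspace arises in this way. In this situation we regard $\nu$ as a measure on $\{1,\dots,n\}$, we denote the uniform distribution by $\mu$, and we always assume $n\ge3$ and $1\le d\le n$. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants, unless $c$ is explicitly introduced as a variable. Within proofs, $C$ may change from line to line.

\subsection{Scenario complexity of coherent risk measures}

\begin{definition}
Let $\rho$ be coherent. A reduction $\nu$ is an \emph{$\eps$-reduction for $\rho$} if
\begin{equation}\label{reduction}
|\rho_\nu(Y)-\bar\rho(Y)|\le\eps\|Y\|_\rho\qquad\text{for all portfolios }Y.
\end{equation}
The \emph{scenario complexity} $N_\rho(d,n,\eps)$ is the least $N$ such that every market with $d$ assets and $n$ equally likely scenarios has an $\eps$-reduction of size at most $N$.
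\end{definition}

For pure losses $Y\le0$, condition \eqref{reduction} says that the risk is preserved up to a factor $1\pm\eps$. The tolerance refers to the netted position, so well-hedged portfolios must be evaluated with correspondingly small errors.

For a profile $\ph$ and $D\ge1$ we define
\begin{equation}\label{kappa}
\begin{split}
\kappa_\ph(D,n)&:=\max\Big\{\frac{\ph(t)^2/t}{\ph(s)^2/s}\,:\ \frac1n\le t\le s\le1,\ \ph(s)^2\le D\,\ph(t)^2\Big\},\\
Q_\ph(D,n)&:=\min\{n,\,D\kappa_\ph(D,n)\}.
\end{split}
\end{equation}
Note that $\kappa_\ph\ge1$. We write $Q_\rho$ when $\ph=\ph_\rho$. The number $\kappa_\ph$ is large if a loss can be made much rarer without becoming much cheaper. It thus measures a lack of robustness, and it does so between any two probability levels.

\begin{theorem}\label{mainthm}
There are universal constants $c,C>0$ such that, for every law-invariant coherent risk measure $\rho$ and $0<\eps\le1/4$,
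\begin{enumerate}
\item[\rm(a)] $N_\rho(d,n,\eps)\le Q_\rho(Cd\eps^{-2}\log^{13}n,\,n)$;
\item[\rm(b)] $N_\rho(d,n,\eps)\ge\frac1{16}Q_\rho(cd/\log^2n,\,n)$, provided that $cd\ge\log^2n$.
\end{enumerate}
\end{theorem}

We have not optimized the powers of $\log n$, and we do not claim that the dependence on $\eps$ is optimal for each $\rho$. Part (b) allows arbitrary weights, but it concerns scenarios taken from the given market. Some dependence on $n$ is unavoidable even when $\kappa_\ph$ is bounded; see Example~\ref{logn}.

\subsection{One stratification for all risk measures}

Consider a partition of $\{1,\dots,n\}$ into at most $1+\log_2n$ \emph{strata}, and let $M\in\N$. In each stratum $J$, the first $|J|\bmod M$ elements keep their probability $1/n$. From the remaining set $J'$, if it is nonempty, we make $M$ independent uniform draws, and each draw receives probability $|J'|/(nM)$. We call the resulting measure $\nu$ the \emph{stratified sample with $M$ draws}. Its probabilities are multiples of $1/n$, and its size is at most $5M\log n$. For $N\ge5\log n$, the \emph{stratified sample with budget $N$} is obtained by taking $M=\lfloor N/(5\log n)\rfloor$ if $N<n$, and $\nu=\mu$ otherwise.

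\begin{theorem}\label{universal}
Every market with $d$ assets and $n$ equally likely scenarios has a partition into at most $1+\log_2n$ strata with the following property. For each $N\ge5\log n$, with probability at least $1-1/n$, the stratified sample with budget $N$ is an $\eps$-reduction for $\rho$ simultaneously for all $\eps\in(0,1/4]$ and all law-invariant coherent risk measures $\rho$ such that
$$
Q_\rho(Cd\eps^{-2}\log^{13}n,\,n)\le N.
$$
\end{theorem}

So a sampler that ignores $\rho$ is as good in the worst case, up to the logarithms in Theorem~\ref{mainthm}, as the best reduction designed for $\rho$.

The same sample preserves symmetric norms, that is, norms on $\R^n$ that are invariant under permutations and sign changes. We normalize such a norm by $\|\one\|=1$. Its profile $\ph$ is the linear interpolation of the values $\ph(k/n)=\|\one_{\{1,\dots,k\}}\|$. If the probabilities of $\nu$ are multiples of $1/n$, let $y^\nu\in\R^n$ list each $y_i$ exactly $n\nu(\{i\})$ times.

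\begin{theorem}\label{norms}
On the event in Theorem~\ref{universal}, which can be chosen to cover this statement as well,
\begin{equation}\label{normeq}
(1-\eps)\|y\|\le\|y^\nu\|\le(1+\eps)\|y\|\qquad\text{for all }y\in V
\end{equation}
holds for all $\eps\in(0,1/4]$ and all symmetric norms with $Q_\ph(Cd\eps^{-2}\log^{13}n,n)\le N$. Conversely, if $cd\ge\log^2n$, then for every symmetric norm there is a subspace $V$ of dimension at most $d$ on which \eqref{normeq} with $\eps=1/4$ forces $\nu$ to have size at least $\frac1{16}Q_\ph(cd/\log^2n,n)$.
\end{theorem}

\subsection{General markets and the index of qualitative robustness}

If $\iqr(\rho)>0$, the restriction to finitely many scenarios can be removed.

\begin{corollary}\label{generallaws}
Let $\rho$ be law-invariant and coherent, and let $1/\iqr(\rho)<q<\infty$. There is a constant $b=b(\rho,q)$ with the following property. Let $X$ be a market with components in $L^q$, and let $K\ge1$ satisfy $\|Y\|_q\le K\|Y\|_\rho$ for all portfolios $Y$. Then, for $0<\eps\le1/4$, there is an $\eps$-reduction for $\rho$ of size at most
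$$
Q_\rho(Cd\eps^{-2}\log^{13}n,\,n),\qquad\text{where }n=\lceil(dK/\eps)^b\rceil.
$$
\end{corollary}

Such a $K$ always exists, since the space of portfolios is finite-dimensional.

We now drop positive homogeneity. Let $N^q_\rho(d,\eps)$ be the least $N$ such that every market with $d$ components in $L^q$ has a reduction $\nu$ of size at most $N$ with
$$
|\rho_\nu(Y)-\bar\rho(Y)|\le\eps\qquad\text{for all portfolios with }\|Y\|_q\le1.
$$

\begin{theorem}\label{index}
Let $\rho$ be a law-invariant convex risk measure with $\iqr(\rho)>0$. For $1/\iqr(\rho)<q<\infty$ and $0<\eps\le1/2$,
$$
\limsup_{d\to\infty}\frac{\log N^q_\rho(d,\eps)}{\log d}=\max\Big\{1,\frac1{2\iqr(\rho)}\Big\}.
$$
\end{theorem}

On this scale, robustness can be traded for tail sensitivity at no cost down to the index $1/2$. Any further decrease of the index raises the exponent.

\subsection{Examples}

\begin{example}[Average Value at Risk]
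For $\avar_\alpha$ with $\alpha\ge1/n$ we have $\ph(t)=(t/\alpha)\wedge1$ and $\kappa_\ph=1/\alpha$. Hence every market with $n$ equally likely scenarios has an $\eps$-reduction of size at most $Cd\log^{13}n/(\alpha\eps^2)$. By Theorem~\ref{mainthm}(b), the order $n\wedge(d/\alpha)$ is optimal up to logarithms.\hfill$\diamondsuit$
\end{example}

\begin{example}[Power profiles]\label{power}
Suppose that $\ph(t)/t^\beta$ is bounded above and away from zero, where $0<\beta\le1$. Then $\iqr(\rho)=\beta$, and $Q_\ph(D,n)$ is of order $n\wedge D^{\max\{1,1/(2\beta)\}}$. This covers MINMAXVAR, with distortion $1-(1-t^{1/(1+\lambda)})^{1+\gamma}$ and $\beta=1/(1+\lambda)$. It also covers the risk measure $-\bE[Y]+a\|(Y-\bE[Y])^-\|_p$ with $0<a\le1$, for which $\beta=1/p$.\hfill$\diamondsuit$
\end{example}

\begin{example}[Index zero]
The choice $t=1/n$, $s=1$ in \eqref{kappa} shows that $Q_\rho(D,n)=n$ for $D\ge\ph_\rho(1/n)^{-2}$. If $\rho$ is coherent and $\iqr(\rho)=0$, Remark~\ref{iqrremark} therefore gives, along a sequence $n\to\infty$, markets with $n^{o(1)}$ assets in which $n/16$ of the $n$ scenarios must be kept.\hfill$\diamondsuit$
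\end{example}

\begin{example}[A logarithm is needed]\label{logn}
Let
$$
\rho(Y)=\sup_{0<\alpha\le1}\big(\sqrt\alpha\,\avar_\alpha(Y)+(1-\sqrt\alpha)\bE[-Y]\big).
$$
Then $\sqrt t\le\ph_\rho(t)\le2\sqrt t$, so that $Q_\rho(D,n)\le4D$. Take $n=4^k$ and disjoint sets $G_1,\dots,G_k$ with $\mu(G_j)=4^{-j}$. Let $X=2^jv_j$ on $G_j$ and $X=0$ elsewhere, where the $v_j$ are unit vectors with $|\ip{v_i}{v_j}|\le\delta$ for $i\ne j$. Such vectors exist in dimension $O(\delta^{-2}\log k)$. For any $\nu$ put $A_\nu=\max_j2^j\sqrt{\nu(G_j)}$. Then $\nu(|X|>u)\le2A_\nu^2/u^2$, whence $\rho_\nu(-|X|)\le CA_\nu$. The portfolios $Y_j=-\ip{v_j}X$ thus satisfy $\|Y_j\|_\rho\le C$ and
$$
\big|\rho_\nu(Y_j)-2^j\ph_\rho(\nu(G_j))\big|\le C\delta A_\nu.
$$
Let $\delta$ and $\eps$ be small absolute constants, and let $\nu$ be an $\eps$-reduction. The maximizing $j$ gives $A_\nu\le C$. Comparison with the same estimate for $\mu$ then gives $\nu(G_j)>0$ for every $j$. So $\log_4n$ scenarios are needed, although $d=O(\log\log n)$.\hfill$\diamondsuit$
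\end{example}

\section{Some general results}\label{general}

Throughout this section, $V\subset\R^n$ is a subspace of dimension at most $d\le n$, and $\ell:=\log n\ge1$. Functions are applied to vectors coordinatewise. We write $|x|_2$ for the Euclidean norm.

\subsection{A stop-loss inequality for stratified samples}

For a retention level $c\ge0$ and $x\in\R$ let
$$
r_c(x):=(x\wedge2-c)^+,\qquad\psi(x):=(x^2\wedge1)\,\one_{\{x^2>1/(32d)\}}.
$$

\begin{theorem}\label{stoploss}
There is a partition of $\{1,\dots,n\}$ into at most $1+\log_2n$ strata such that, for each $M\in\N$, the stratified sample $\nu$ with $M$ draws has the following property with probability at least $1-1/n$. For all $y\in V$, $c\ge1/2$, $\gamma>0$, and both orderings $(\nu_1,\nu_2)$ of $(\mu,\nu)$,
\begin{equation}\label{star}
\int r_{c+\gamma}(y)\,d\nu_1\le\int r_c(y)\,d\nu_2+\frac\theta\gamma\int\psi(y)\,d\mu,\qquad\theta:=\frac{Cd\ell^5}M.
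\end{equation}
\end{theorem}

Since $V$ is a subspace, \eqref{star} applies to each portfolio at every scale. Both truncations in $\psi$ matter. The upper one prevents extreme scenarios from spoiling the bound at moderate levels. The lower one is responsible for the constraint $\ph(s)^2\le D\ph(t)^2$ in \eqref{kappa}.

Applying \eqref{star} with $c=1$ and $\gamma=\sqrt\theta$ to large multiples of $y$ gives
\begin{equation}\label{kolmogorov}
|\nu(y>0)-\mu(y>0)|\le2\sqrt\theta,\qquad y\in V.
\end{equation}

The proof of Theorem~\ref{stoploss} rests on the next lemma. The set $\{\eta\le h\}$ in it may be nonconvex and unbounded.

\begin{lemma}\label{cover}
Let $m\le n$ and $\tau>0$. Let $W\subset\R^m$ be a subspace of dimension at most $d$ such that $z_i^2\le\tau|z|_2^2$ for all $z\in W$ and all $i$. Put $\eta(z):=\tau\sum_i(z_i^2\wedge1)$.
\begin{enumerate}
\item[\rm(a)] If $z\in W$ and $\eta(z)\le1/8$, then $\|z\|_\infty\le1/2$.
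\item[\rm(b)] For $h\ge1$ and $0<b\le1$ there is a set $\cF_{h,b}\subset\R^m_+$ with $\log|\cF_{h,b}|\le C_0h\ell^2/b^2$, where $C_0$ is universal, with the following property. For all $z\in W$ with $\eta(z)\le h$ and all $c\ge0$, some $f\in\cF_{h,b}$ satisfies
$$
(r_c(z)-b)^+\le f\le r_c(z).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At most $\eta(z)/\tau$ coordinates exceed $1$ in modulus, and each of them contributes at most $\tau|z|_2^2$ to $|z|_2^2$. Hence $|z|_2^2\le\eta(z)/\tau+\eta(z)|z|_2^2$, which gives $z_i^2\le\tau|z|_2^2\le1/7$.

(b) We may assume $W\ne\{0\}$. Among the vectors $r_c(z)$ in question, choose a maximal set $\mathcal P$ with mutual $\|\cdot\|_\infty$-distances greater than $b/2$. It is finite, being a separated subset of $[0,2]^m$. The set $\cF_{h,b}:=\{(v-b/2)^+:v\in\mathcal P\}$ has the required approximation property, so it remains to bound $|\mathcal P|$. For each element of $\mathcal P$ fix a representing pair $(z,c)$ with $c\le2$.

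\emph{Step 1: a common subsample.} Using an orthonormal basis of $W$, write $z_i=\ip{a_i}x$, where $\sum_ia_ia_i^\top={\rm Id}$ and $|a_i|_2^2\le\tau$. Let $R$ contain each index independently with probability $\pi:=1\wedge8\tau\log(4d)$, and put $G:=\sum_{i\in R}a_ia_i^\top$. We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}: a sum of independent positive semidefinite matrices of order at most $d$, each of norm at most $\tau$, with mean $\pi\,{\rm Id}$, has an eigenvalue below $\pi/2$ with probability at most $de^{-\pi/(8\tau)}$. If $\pi<1$ this bound equals $1/4$, and if $\pi=1$ then $G={\rm Id}$. Together with Markov's inequality, this shows that for each fixed $z$ the conditions
\begin{equation}\label{good}
G\succeq\frac\pi2{\rm Id},\qquad\sum_{i\in R}(z_i^2\wedge1)\le\frac{4\pi h}\tau
\end{equation}
hold with probability at least $1/2$. By averaging, we can fix one set $R$ for which \eqref{good} holds for at least half of the elements of $\mathcal P$. We count these elements.

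\emph{Step 2: splitting.} Let $K:=\{i\in R:|z_i|>1\}$. Then $|K|\le k:=32h\log(4d)$, and
$$
x=G^{-1}\sum_{i\in R}z_ia_i=x'+x'',\qquad x':=G^{-1}\sum_{i\in K}z_ia_i.
$$
The vector $x'$ may be arbitrarily long, but it lies in a subspace $U_K$ of dimension at most $k$ that depends only on $K$. The map $\zeta\mapsto G^{-1}\sum_{i\in R}\zeta_ia_i$ has squared operator norm $\|G^{-1}\|\le2/\pi$. So \eqref{good} gives $|x''|_2^2\le8h/\tau$.

\emph{Step 3: the short part.} Put $\delta:=b/8$. We approximate $x''$ by the perceptron argument; compare \cite{Zhang}. Start with $\tilde x=0$. As long as $|\ip{a_i}{x''-\tilde x}|>\delta$ for some $i$, add $\pm\delta a_i/\tau$ to $\tilde x$, with the sign of that inner product. Each step lowers $|x''-\tilde x|_2^2$ by at least $\delta^2/\tau$, so there are at most $8h/\delta^2$ steps. Thus $\tilde x$ belongs to a fixed set with at most $(2m+1)^{8h/\delta^2}$ elements, and $\tilde z_i:=\ip{a_i}{x'+\tilde x}$ satisfies $\|z-\tilde z\|_\infty\le\delta$.

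\emph{Step 4: the long part.} Assign to $(z,c)$ the integer $\lfloor c/\delta\rfloor$ and the pattern
$$
\{(i,j):1\le i\le m,\ 0\le j\le2/\delta,\ \tilde z_i>j\delta\}.
$$
The pattern determines $\tilde z^+\wedge2$ up to $\delta$. Two elements of $\mathcal P$ with the same integer and the same pattern are therefore at distance at most $4\delta=b/2$, and so they coincide. For fixed $K$ and $\tilde x$, the patterns are positivity sets of functions from a vector space of dimension at most $k+1$, defined on at most $3m/\delta$ points. Such sets have VC dimension at most $k+1$, and by Sauer's lemma there are at most $(3m/\delta+1)^{k+1}$ of them; see \cite[Section 2.6]{VW}. Altogether,
$$
|\mathcal P|\le2\cdot\frac3\delta\cdot(m+1)^k(2m+1)^{8h/\delta^2}(3m/\delta+1)^{k+1}.
$$
Since $m,d\le n$, the logarithm of this bound is at most $C_0h\ell^2/b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stoploss}]
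\emph{Step 1: the strata.} Start with $I=\{1,\dots,n\}$, and put $m=|I|$ and $\tau=2d/m$. Lemma~\ref{weights} provides weights $w_i\in[0,1]$, $i\in I$, at least half of which equal $1$, such that
$$
W:=\{(\sqrt{w_i}\,y_i)_{i\in I}:y\in V\}
$$
satisfies the hypothesis of Lemma~\ref{cover}. Declare $J:=\{i\in I:w_i=1\}$ to be a stratum, and repeat the construction with $I\setminus J$ in place of $I$ until nothing is left. This yields at most $1+\log_2n$ strata.

Fix a stratum $J$, with the associated $I$, $m$, $\tau$, and $W$, whose sampled part $J'$ is nonempty. Then $M\le n$. Let $P$ be the uniform distribution on $J'$ and $\hat P$ the empirical distribution of the $M$ draws. We write $Pf$ for $\int f\,dP$. We will show that with probability at least $1-n^{-2}$, for all $y,c,\gamma$ and both orderings $(P_1,P_2)$ of $(P,\hat P)$,
\begin{equation}\label{onestratum}
P_1r_{c+\gamma}(y)-P_2r_c(y)\le\frac{C\ell^4}{M\gamma}\,\tau\sum_{i\in I}\psi(y_i).
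\end{equation}
This suffices. Indeed, after multiplication by $|J'|/n\le m/n$, the right-hand side is at most $Cd\ell^4(M\gamma)^{-1}\int\psi(y)\,d\mu$. The unsampled indices contribute no error, since $r_{c+\gamma}\le r_c$. Summing over the strata gives \eqref{star}.

\emph{Step 2: the good event.} Let $b_j:=2^{1-j}$ and $\cF_{h,2}:=\{0\}$. For $h\in\N$ put $H=H(h):=C_1h\ell^2$, with a large universal constant $C_1$. For a fixed function $\Delta$, Bernstein's inequality shows that
\begin{equation}\label{bernstein}
|(\hat P-P)\Delta|\le\frac1{b_j}\sqrt{\frac{2H\,P(\Delta^2)}M}+\frac{2H\|\Delta\|_\infty}{Mb_j^2}
\end{equation}
fails with probability at most $2e^{-H/b_j^2}$. We require \eqref{bernstein} for all $h,j\in\N$ and all $\Delta=f-f'$ with $f\in\cF_{h,b_j}$ and $f'\in\cF_{h,b_j}\cup\cF_{h,b_{j-1}}$. The total failure probability is at most
$$
\sum_{h,j\ge1}4\exp\big(-(C_1-2C_0)h4^{j-1}\ell^2\big)\le n^{-2}.
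$$

\emph{Step 3: choice of $h$.} Let $y\in V$ and $z=(\sqrt{w_i}y_i)_{i\in I}$. Then $z=y$ on $J$ and $|z_i|\le|y_i|$ on $I$. If $\eta(z)\le1/8$, the left-hand side of \eqref{onestratum} vanishes by Lemma~\ref{cover}(a), because $c\ge1/2$. Otherwise put $h:=\lceil\eta(z)\rceil\le8\eta(z)$. Since
$$
\eta(z)\le\tau\sum_{i\in I}\psi(y_i)+\frac{\tau m}{32d}\le\tau\sum_{i\in I}\psi(y_i)+\frac{\eta(z)}2,
$$
we have $h\le16\tau\sum_{i\in I}\psi(y_i)$. It is thus enough to bound the left-hand side of \eqref{onestratum} by $C\ell^2H/(M\gamma)$. This is trivial if $c+\gamma\ge2$ or $\gamma<1/M$, so we exclude these cases.

\emph{Step 4: chaining.} Choose $k$ with $\gamma/8<b_k\le\gamma/4$. Then $k\le C\ell$. For $0\le j\le k$ let $f_j\in\cF_{h,b_j}$ approximate $r_{c+\gamma}(z)$ as in Lemma~\ref{cover}(b), with $f_0=0$. Let $f^*\in\cF_{h,b_k}$ approximate $r_c(z)$. Put $\Delta:=f^*-f_k$ and $A:=\{z>c+\gamma\}$. On $A$ we have $r_c(z)=r_{c+\gamma}(z)+\gamma$, and outside $A$ all $f_j$ vanish. Consequently,
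$$
|f_j-f_{j-1}|\le2b_j\one_A,\qquad\tfrac34\gamma\one_A\le\Delta\le\tfrac54\gamma,\qquad r_{c+\gamma}(z)\le f_k+\tfrac13\Delta.
$$
As also $f_k+\Delta\le r_c(z)$, both orderings satisfy
\begin{equation}\label{offset}
P_1r_{c+\gamma}(y)-P_2r_c(y)\le-\tfrac23P\Delta+|(\hat P-P)f_k|+|(\hat P-P)\Delta|.
\end{equation}
Now apply \eqref{bernstein} to each $f_j-f_{j-1}$ and to $\Delta$. We have $P(A)\le4P\Delta/(3\gamma)$, $P(\Delta^2)\le\frac54\gamma P\Delta$, and $\sum_{j\le k}1/b_j\le16/\gamma$. Hence the last two terms in \eqref{offset} add up to at most
$$
C\ell\sqrt{\frac{H\,P\Delta}{M\gamma}}+\frac{CH}{M\gamma}\le\frac23P\Delta+\frac{C\ell^2H}{M\gamma}.
$$
This proves \eqref{onestratum}.
\end{proof}

\subsection{From stop-loss transforms to distorted expectations}

The following proposition is deterministic. Like the analysis of a single vector in \cite{BBCKY}, its proof treats dyadic levels separately.

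\begin{proposition}\label{distortion}
Let $\nu$ be a probability measure whose values are multiples of $1/n$, and suppose that it has the property stated in Theorem~\ref{stoploss} with some $\theta\le1/(10\ell)$. Let $\ph$ be a profile, $D\ge1$, and
$$
\delta:=\sqrt{\kappa_\ph(D,n)\,\theta\ell}+\sqrt{d/D}.
$$
Then, for every concave nondecreasing $g$ with $0\le g\le\ph$, every $y\in V$, and $f\in\{y,|y|\}$,
$$
\Big|\int_0^\infty\big(g(\nu(f>v))-g(\mu(f>v))\big)\,dv\Big|\le C\ell^3\delta\,[y]_\ph,
$$
where $[y]_\ph:=\sup_{v>0}v\,\ph(\mu(|y|>v))$.
\end{proposition}

\begin{proof}
We first treat the integral over $[1,2]$. Put $S(v):=\mu(|y|>v)$ and $E:=2\theta\int\psi(y)\,d\mu$. Since $r_c(|y|)=r_c(y)+r_c(-y)$, both choices of $f$ satisfy
\begin{equation}\label{starf}
\int r_{c+\gamma}(f)\,d\nu_1\le\int r_c(f)\,d\nu_2+E/\gamma,\qquad c\ge1/2,\ \gamma>0.
\end{equation}
Let $j_0:=\lceil\log_4(32d)\rceil$, so that $j_0\le5\ell$ and $4^{j_0}\le128d$. We have
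$$
\psi(x)\le\sum_{j=1}^{j_0}4^{1-j}\one_{\{|x|>2^{-j}\}}.
$$
Choose $j\in\{1,\dots,j_0\}$ to maximize $4^{-j}S(2^{-j})$, and put $s:=S(2^{-j})$. Then
\begin{equation}\label{Ebound}
E\le40\theta\ell\,4^{-j}s\le s.
\end{equation}
Clearly $\mu(f>1/2)\le s$. From \eqref{starf} with $c=1/2$ and $\gamma=1/4$ we get $\frac14\nu(f>1)\le\frac32s+4E$. So both tail functions are at most $22s$ on $[1,2]$. If $s=0$ there is nothing to estimate. We therefore assume $s\ge1/n$.

For $t>0$ we use the familiar minimization formula behind Average Value at Risk:
$$
T_{\nu_1}(t):=\int_1^2t\wedge\nu_1(f>v)\,dv=\min_{c\ge1}\Big(t(c-1)+\int r_c(f)\,d\nu_1\Big).
$$
By \eqref{starf}, $T_{\nu_1}(t)\le T_{\nu_2}(t)+t\gamma+E/\gamma$ for every $\gamma>0$. Moreover, both functions take values in $[0,t]$ and are constant for $t\ge22s$. Hence
\begin{equation}\label{Tbound}
|T_\nu(t)-T_\mu(t)|\le B(t\wedge22s),\qquad B(t):=t\wedge2\sqrt{Et}.
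\end{equation}

On the grid $\{0,1/n,\dots,1\}$ we can write $g(u)=\sum_{k=1}^n\pi_k\,(u\wedge k/n)$ with $\pi_k\ge0$. Let $\mathbb D$ be the set of the numbers $2^i/n$, $i\ge0$, that do not exceed $1\wedge22s$. For each $k$ there is $t\in\mathbb D$ with $t\le(k/n)\wedge22s<2t$, and then
$$
B\big((k/n)\wedge22s\big)\le2B(t)=2\frac{B(t)}t\,(t\wedge k/n).
$$
Multiplying \eqref{Tbound} at $k/n$ by $\pi_k$ and summing, we obtain
\begin{equation}\label{onelevel}
\Big|\int_1^2\big(g(\nu(f>v))-g(\mu(f>v))\big)\,dv\Big|\le2\sum_{t\in\mathbb D}\ph(t)\big(1\wedge2\sqrt{E/t}\big).
\end{equation}

We claim that each summand is at most $C\delta2^{-j}\ph(s)$. If $t\le s$ and $\ph(s)^2>D\ph(t)^2$, then
$$
\ph(t)\le\ph(s)/\sqrt D\le\sqrt{128d/D}\;2^{-j}\ph(s).
$$
In all other cases, $\ph(t)^2/t\le22\kappa_\ph(D,n)\,\ph(s)^2/s$. For $t\le s$ this follows from \eqref{kappa}, and for $s<t\le22s$ it follows from $\ph(t)/t\le\ph(s)/s$. The claim is then a consequence of \eqref{Ebound}.

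Since $|\mathbb D|\le C\ell$, the right-hand side of \eqref{onelevel} is at most $C\ell\delta\sum_{j=1}^{j_0}2^{-j}\ph(S(2^{-j}))$. Apply this estimate to $2^{-i}y$, multiply by $2^i$, and sum over $i\in\mathbb Z$. The integral over $(0,\infty)$ is thus bounded in modulus by
$$
C\ell\delta j_0\sum_{i\in\mathbb Z}2^i\ph(S(2^i))\le C\ell^2\delta\int_0^\infty\ph(S(v))\,dv.
$$
Finally, $\ph(S(v))\le1\wedge([y]_\ph/v)$. If $S(v)>0$, then $\ph(S(v))\ge1/n$ and hence $v\le n[y]_\ph$. So the last integral is at most $(1+\ell)[y]_\ph$.
\end{proof}

\section{Proofs of the results from Section~\ref{main}}\label{proofs}

We continue to write $\ell=\log n$.

\begin{proof}[Proof of Theorem~\ref{universal} and of Theorem~\ref{mainthm}{\rm(a)}]
Take the strata of Theorem~\ref{stoploss} for the space $V+\R\one$, whose dimension is at most $2d\wedge n$. We may assume $N<n$, and we work on the event of that theorem. Let $D:=C_2d\eps^{-2}\ell^{13}$, where $C_2$ is a large universal constant, and let $\ph$ be a profile with $Q_\ph(D,n)\le N$. Then $D\kappa_\ph(D,n)\le N$ and $\theta\le Cd\ell^6/N$. The number $\delta$ in Proposition~\ref{distortion} therefore satisfies
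$$
\ell^3\delta\le C\sqrt{d\ell^{13}/D}=C\eps/\sqrt{C_2}.
$$
If $C_2$ is large enough, we have $\theta\le1/(10\ell)$ and $2\sqrt\theta\le\eps$, and
\begin{equation}\label{key}
\Big|\int_0^\infty\big(g(\nu(f>v))-g(\mu(f>v))\big)\,dv\Big|\le\frac\eps{27}[y]_\ph
\end{equation}
for all $y\in V+\R\one$ and all $f$ and $g$ as in the proposition. By \eqref{kolmogorov}, we also have
\begin{equation}\label{kol2}
|\nu(Y>v)-\mu(Y>v)|\le\eps\qquad\text{for all }Y\in V,\ v\in\R.
\end{equation}

Now let $\ph=\ph_\rho$ and $Y\in V$. Let $m$ be a median of $Y$ under $\mu$, and put $y:=Y-m$. Since $|m|\le2\int|Y|\,d\mu\le2\|Y\|_\rho$, we have $[y]_\ph\le\|y\|_\rho\le3\|Y\|_\rho$. By cash additivity it suffices to compare the risks of $y$.

Fix $g\in\mathcal G$, so that $g\le\ph$. The first integral in \eqref{rhog} is covered by \eqref{key} for $-y$. In the second integral, the arguments of $\tilde g$ lie in $[0,3/4]$ for both measures, by \eqref{kol2}. On this interval $\tilde g$ is convex with slopes in $[0,4]$. Hence $g_1(t):=t-\tilde g(t)/4$, continued as a constant beyond $3/4$, is concave and nondecreasing, with $0\le g_1(t)\le t\le\ph(t)$. We write $\tilde g(t)=4t-4g_1(t)$ and apply \eqref{key} twice more. In total, $\rho_g(y)$ changes by at most
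$$
(1+4+4)\frac\eps{27}[y]_\ph\le\eps\|Y\|_\rho
$$
when $\mu$ is replaced by $\nu$. Taking the supremum over $g\in\mathcal G$ proves Theorem~\ref{universal}. Theorem~\ref{mainthm}(a) is trivial if $Q_\rho(D,n)=n$. Otherwise it follows by choosing $N=Q_\rho(D,n)\ge D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}{\rm(b)}]
We use nearly orthogonal vectors, as in the lower bounds for $\ell_p$ in \cite{LWW}, and place them at the probability levels singled out by \eqref{kappa}. Let $D:=10^{-6}d/\ell^2\ge1$, $\ph:=\ph_\rho$, and $\kappa:=\kappa_\ph(D,n)$.

If the assets are the indicators of $d$ different scenarios, each of these scenarios must be kept. Hence $N_\rho(d,n,\eps)\ge d$, which settles the case $\kappa<16$.

Suppose that $\kappa\ge16$, and let $(t,s)$ attain the maximum in \eqref{kappa}. Put $\lambda:=\ph(s)/\ph(t)\in[1,\sqrt D]$. Then $s/t=\kappa\lambda^2\ge16$. Also $\ph(t)^2/t\ge\kappa s\ge16t$, so that $\ph(t)\ge4t$. With $K:=D/\lambda^2\ge1$ define the positive integers
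$$
k:=\lfloor K\wedge tn\rfloor,\qquad j:=\lfloor tn/k\rfloor,\qquad m:=\lfloor sn/j\rfloor,\qquad B:=\lfloor(K/k)\wedge(1/s)\rfloor.
$$
They satisfy $t':=kj/n\in[t/2,t]$, $mj/n\le s$, $Bmj\le n$, and $m\ge ks/(2t)\ge2k$. Furthermore,
\begin{equation}\label{count}
Bm\ge\tfrac14\min\{Ks/t,\,k/t\}\ge\tfrac18\min\{Ks/t,\,n\}=\tfrac18Q_\ph(D,n).
\end{equation}

\emph{The market.} Form $B$ disjoint blocks of scenarios, each consisting of $m$ groups of $j$ scenarios. Let $d_0:=\lceil300^2k\lambda^2\ell^2\rceil$. Hoeffding's inequality for normalized random sign vectors yields unit vectors $a_1,\dots,a_m\in\R^{d_0}$ with $|\ip{a_i}{a_{i'}}|\le\sqrt{6\ell/d_0}$ for $i\ne i'$. Each block receives $d_0+1$ assets that vanish outside it. One is the indicator of the block. The others take as their values on the $i$th group the coordinates of $a_i$. The number of assets is $B(d_0+1)\le2\cdot300^2D\ell^2\le d$.

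\emph{The test portfolio.} Let $\nu$ be a $\frac14$-reduction. Suppose that in some block $A$ there is a set $I$ of $k$ groups of $\nu$-measure zero. Applied to $-\one_A$, condition \eqref{reduction} gives $\ph(\nu(A))\le\frac54\ph(s)$. For signs $\xi_i$, $i\in I$, consider the portfolio $Y$ in this block with weight vector $\sum_{i\in I}\xi_ia_i$. Write $Y=Y_0+Z$, where $Y_0$ equals $\xi_i$ on the group $i\in I$ and vanishes elsewhere. For independent uniform signs, Hoeffding's inequality shows that the value of $|Z|$ on a given group exceeds $6\ell\sqrt{k/d_0}$ with probability at most $2n^{-3}$. So we can fix signs such that
$$
|Z|\le\frac1{50\lambda}\one_A.
$$
After reversing all signs if necessary, at least half of them are negative. Since $\ph(s)/\lambda=\ph(t)\le2\ph(t')$ and $Y=Z$ holds $\nu$-a.s., we obtain
\begin{equation}\label{lowerest}
\|Y_0\|_\rho=\ph(t'),\qquad\|Z\|_\rho\le\frac{\ph(t')}{25},\qquad\rho_\nu(-|Y|)\le\frac{\ph(t')}{20}.
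\end{equation}
By \eqref{rhog} and the inequalities $\tilde g(u)\le u$ and $\ph(t')\ge4t'$,
$$
\rho(Y_0)\ge\ph(t'/2)-t'/2\ge\tfrac38\ph(t').
$$
Therefore
$$
\rho(Y)-\rho_\nu(Y)\ge\big(\tfrac38-\tfrac1{25}-\tfrac1{20}\big)\ph(t')=0.285\,\ph(t'),\qquad\tfrac14\|Y\|_\rho\le0.26\,\ph(t').
$$
This contradicts \eqref{reduction}. So $\nu$ charges more than $m-k\ge m/2$ groups in every block, and \eqref{count} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{norms}]
Let $y^*$ be the decreasing rearrangement of $|y|$. By duality, $\|y\|=\sup_u\sum_iu_iy_i^*$, where $u$ ranges over the nonnegative nonincreasing vectors in the dual unit ball. Let $g_u$ interpolate the values $g_u(k/n)=u_1+\dots+u_k$ linearly. Then $g_u$ is concave and nondecreasing, $g_u\le\ph$, and
$$
\|y\|=\sup_u\int_0^\infty g_u(\mu(|y|>v))\,dv,\qquad\|y^\nu\|=\sup_u\int_0^\infty g_u(\nu(|y|>v))\,dv.
$$
Since $[y]_\ph\le\|y\|$, the estimate \eqref{key} with $f=|y|$ gives \eqref{normeq}.

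For the converse, take the subspace from the preceding proof, which depends only on $\ph$. The case $\kappa<16$ is unchanged. Otherwise, if $\nu$ misses $k$ groups of a block, the derivation of \eqref{lowerest} gives $\|Y\|\ge\frac{24}{25}\ph(t')$ and $\|Y^\nu\|\le\frac1{20}\ph(t')$. This contradicts \eqref{normeq}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{generallaws}]
Fix $p$ with $1/\iqr(\rho)<p<q$. By \eqref{iqr}, $\bar\rho$ is finite and continuous on $L^p$, so $\|\cdot\|_\rho\le A\|\cdot\|_p$ for some $A\ge1$. Both $\bar\rho$ and $\|\cdot\|_\rho$ are therefore $A$-Lipschitz for $W_p$. If $b$ is large enough, Lemma~\ref{discretize} applies with $\eta=\eps/(4AK)$ and the stated $n$. Passing to the resulting $n$ scenarios changes $\bar\rho(Y)$ and $\|Y\|_\rho$ by at most $\frac\eps4\|Y\|_\rho$. Now apply Theorem~\ref{mainthm}(a) with $\eps/2$. The total error is at most $(\frac\eps4+\frac\eps2(1+\frac\eps4))\|Y\|_\rho\le\eps\|Y\|_\rho$.
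\end{proof}

\begin{proof}[Proof of Theorem~\ref{index}]
\emph{Upper bound.} Let $1/\iqr(\rho)<p'<p<q$. The set $\mathcal K$ of all laws with $p$th absolute moment at most $4^p$ is compact for $W_{p'}$, so on $\mathcal K$ this metric generates the weak topology. By \cite[Theorem 2.10]{KSZ}, $\cR_\rho$ is bounded on $\mathcal K$ and uniformly continuous there for the L\'evy metric. Choose $\delta\in(0,1/4]$ such that laws in $\mathcal K$ at L\'evy distance at most $2\delta$ have risks differing by at most $\eps$. This choice does not depend on $d$.

Given a market, apply Lemma~\ref{discretize} with $\eta=\delta^2$ and with $n\ge d\vee3$ polynomial in $d$. The law of a portfolio with $\|Y\|_q\le1$ then moves by at most $\delta$ in the L\'evy metric, and its new $L^p$-norm is at most $2$. Next apply Theorem~\ref{norms} with accuracy $\delta$ to the norm of $L^p(\mu)$. The $L^p$-norm stays below $4$, and by \eqref{kol2} the law moves by at most another $\delta$. So the risk changes by at most $\eps$. The profile of this norm lies between $t^{1/p}/2$ and $t^{1/p}$ on $[1/n,1]$. As in Example~\ref{power}, the size of the reduction is at most $d^{\max\{1,p/2\}+o(1)}$. Finally, let $p\downarrow1/\iqr(\rho)$.

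\emph{Lower bound.} First let the assets be the indicators of $d$ equally likely scenarios. If $\nu$ misses a set $A$ of more than half of them, then $\rho(-\one_A)>1/2$, whereas $\rho_\nu(-\one_A)=0$. Hence $N^q_\rho(d,\eps)\ge d/2$.

Now suppose that $p>2$ and $N_\rho^q(d,\eps)\le d^{p/2}$ for all large $d$. It remains to show that $1/\iqr(\rho)\le p$. The constants $A_1,A_2,\dots$ below do not depend on $d$. Let the assets be $d$ independent uniform signs, and let $\nu$ be a reduction of the required accuracy and of size at most $d^{p/2}$. It has an atom $x\in\{-1,1\}^d$ of mass at least $t:=d^{-p/2}$. By Khintchine's inequality, $Y:=-\ip xX/\sqrt{qd}$ satisfies $\|Y\|_q\le1$. Since $\cR_\rho$ is bounded on $\mathcal K$, we get $\rho_\nu(\pm Y)\le A_1$.

Let $Y'$ be a random variable with the law of $Y$ under $\nu$. Then $\bE[Y']\le\rho(-Y')\le A_1$, and $Y'=-\sqrt{d/q}$ on some event $F$ of probability $t$. As $t\sqrt d\to0$, it follows that $\bE[Y'\,|\,F^c]\le A_2$. Conditioning on $\sigma(F)$ gives
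$$
A_1\ge\rho(Y')\ge\rho\big(-\sqrt{d/q}\,\one_F\big)-A_2.
$$
By \eqref{kusuoka}, every $g\in\mathcal G$ therefore satisfies
$$
g(t)\le A_3(1+a(g))\,t^{1/p}
$$
for $t=d^{-p/2}$ and all large $d$. By monotonicity this extends to all $t\in(0,1]$, with a larger $A_3$. For $r>p$ and $Z\in L^\infty$ we conclude that
$$
\rho_g(Z)\le\int_0^\infty g(\bP[|Z|>v])\,dv\le A_4(1+a(g))\|Z\|_r.
$$
Thus $-\|Z\|_r\le\rho(Z)\le A_4\|Z\|_r$ whenever $A_4\|Z\|_r\le1$. By \cite[Theorem 2.10]{KSZ}, $\bar\rho$ is finite on $L^r$. Letting $r\downarrow p$ in \eqref{iqr} finishes the proof.
\end{proof}

\appendix
\section{Auxiliary results on reweighting and discretization}

The first lemma and its proof are due to Cohen et al.\ \cite{CLMMPS}. We include the argument for completeness.

\begin{lemma}\label{weights}
Let $V\subset\R^m$ have dimension at most $d$, and let $\tau>0$. There is $w\in[0,1]^m$, with at most $d/\tau$ coordinates different from $1$, such that
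$$
w_iy_i^2\le\tau\sum_jw_jy_j^2\qquad\text{for all }y\in V\text{ and all }i.
$$
\end{lemma}

\begin{proof}
We may assume $\tau<1$. Put $\lambda_i(w):=\sup_{y\in V}w_iy_i^2/\sum_jw_jy_j^2$, where $0/0:=0$. These numbers are the diagonal entries of the orthogonal projection onto $W:=\{(\sqrt{w_j}y_j)_j:y\in V\}$, so their sum is $\dim W$.

Start with $w=\one$ and visit the indices cyclically, infinitely often. If $\tau<\lambda_i<1$ at a visit, lower $w_i$ to the positive value for which $\lambda_i=\tau$. If $\lambda_i=1$, set $w_i=0$; this lowers $\dim W$ by one. Lowering a weight does not decrease the other $\lambda_j$. Hence, if at some stage $k_0$ weights are zero and $k_1$ weights lie in $(0,1)$, then $k_1\tau\le d-k_0$, and so $k_0+k_1\le d/\tau$. The weights decrease to a limit. The $i$th inequality holds after each visit to $i$, and therefore also in the limit.
\end{proof}

\begin{lemma}\label{discretize}
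For $1\le p<q<\infty$ there is a constant $b_0=b_0(p,q)$ with the following property. Let $X$ be a market with components in $L^q$, let $0<\eta<1$, and let $n\ge(2d/\eta)^{b_0}$. Then there are $x_1,\dots,x_n$ in the support of $X$ such that
$$
W_p\Big(\frac1n\sum_{i=1}^n\delta_{\ip w{x_i}},\ \bP\circ\ip wX^{-1}\Big)\le\eta\,\|\ip wX\|_q\qquad\text{for all }w\in\R^d.
$$
\end{lemma}

\begin{proof}
Passing to the linear span of the support, we may assume that $w\mapsto\|\ip wX\|_q$ is a norm. Let $\|\cdot\|_*$ be its dual norm. Expansion in an Auerbach basis shows that $\bE[\|X\|_*^q]\le d^q$. Draw $x_1,\dots,x_n$ independently from the law of $X$. Half-spaces have VC dimension $d+1$, so the expected maximal difference between their empirical and true probabilities is at most $C\sqrt{d/n}$; see \cite[Sections 2.6 and 2.14]{VW}. By Markov's inequality, there is a sample for which this difference is at most $\delta:=3C\sqrt{d/n}$ and $\frac1n\sum_i\|x_i\|_*^q\le3d^q$.

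If $\|\ip wX\|_q=1$, the two distribution functions $F_1$ and $F_2$ then satisfy $|F_1(v)-F_2(v)|\le\delta\wedge3(d/|v|)^q$. Minkowski's integral inequality for the quantile coupling gives
$$
W_p\le\int_\R|F_1(v)-F_2(v)|^{1/p}\,dv\le C_{p,q}\,d\,\delta^{1/p-1/q}.
$$
This is at most $\eta$ if $b_0$ is large enough.
\end{proof}

\end{document}
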